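\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Relative Ignorability as a Complete Identification Criterion for Missing Data with Dependent Missingness Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic open problem for graphical models of missing data is to decide which estimands can be recovered from the observed law. We solve it in two standard settings that leave both the data law and the association among the missingness indicators unrestricted. In the first, each indicator may depend on all earlier ones. In the second, the graph is arbitrary and the indicators share an unmeasured cause. Our starting point is \emph{relative ignorability}: missingness is harmless to a comparison when it affects both sides equally. We read off from the graph a family of residual bias factors, and prove that a marginal law, a conditional law or an odds ratio is identified exactly when these factors cancel from it. Complete polynomial-time criteria follow for the target law, for treatment rankings and, in the second setting, for the $g$-formula. Some restriction of the graphs is necessary: outside these settings, deciding identifiability is coNP-hard even with an unrestricted data law.
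\end{abstract}

\section{Introduction}

Analyses of incomplete data usually assume that values are missing at random \cite{rubin}. Clinical records often violate this assumption. Suppose that patients who respond poorly to treatment are less likely to report their outcome. The response rate cannot then be recovered in either arm. Yet if reporting depends on the outcome in the same way in both arms, the odds ratio is unaffected, and we can still tell which treatment is better.

Bleile, Phung and Tran \cite{bpt} call this phenomenon \emph{relative ignorability} and use it to study Q-learning. They judge missingness against the quantity of interest, and observe that a bias common to the groups being compared need not be modelled. We apply this idea to a different problem. Given a graph that describes the causes of missingness, which estimands are determined by the observed data? Even for the joint law of the data, called the \emph{target law}, finding a necessary and sufficient condition is listed as open in \cite[Section 5.6]{nbsr}.

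We answer the question for graphs that make no independence assumption among the missingness indicators, in either of two senses defined below. Part of the selection bias can be removed by weighting. What remains is a product of unknown factors, whose arguments are determined by the cycles of an auxiliary directed graph. Our main contribution is to show that cancellation of these factors is \emph{necessary} as well as sufficient (Theorem \ref{main}). In particular, the target law is identified exactly when the auxiliary graph is acyclic (Theorem \ref{target}). We do not give a criterion for all missing data graphs. Theorem \ref{hard} shows that no such criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

\section{Background}

Mohan, Pearl and Tian \cite{mpt} formulated the recovery problem for missing data graphs, and characterized recovery of the target law when no two indicators are adjacent. Edges between indicators are harder to handle. The procedures of \cite{smp,bnsr} treat indicators as interventions. The recent algorithm of Guo and Nabi \cite{gn} does so with an unrestricted target law, which is also our setting. We know of no completeness proof for these procedures.

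A complete criterion is known for the \emph{full law}, that is, the joint law of data and indicators \cite{nbs}. Many estimands are identified when the full law is not. The basic known obstructions for the target law are self-censoring and the criss-cross structure \cite{nb,gzn}, both of which were extended in \cite{ext}. Indicators with an unmeasured common cause are standard in epidemiology, where lists of small diagrams have been analysed case by case \cite{mb,zhang}.

Several of our tools are classical. Lemma \ref{weight} is the sequential fixing argument of \cite{smp,bnsr}. The cancellation of selection factors from odds ratios is well known \cite{dkk}, and was used for the criss-cross model in \cite{gzn}. Parity constructions of indistinguishable models appear in \cite{sp}, and Lemma \ref{realize} is an elementary relative of the dimension theorem of \cite{evans}.

\section{Preliminaries}

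We consider the following objects.
\begin{itemize}
\item The \emph{data} $X=(X_v)_{v\in V}$ take finitely many values. Their law $p$, the target law, is arbitrary and may have zeros. We write $p(x_A)$ for its margin on $A\subset V$.
\item The variables in $M=\{1,\dots,K\}\subset V$ may be missing, and those in $O=V\setminus M$ are always recorded. The \emph{indicator} $R_k$ is $1$ if $X_k$ is recorded and $0$ otherwise.
\item The graph gives $R_k$ a set $P_k\subset V$ of data parents and a set $Q_k\subset\{1,\dots,k-1\}$ of indicator parents. A \emph{model} consists of $p$ and a mechanism
\begin{equation}\label{mech}
\PP(r\mid x)=\prod_{k=1}^K f_k(r_k\mid x_{P_k},r_{Q_k}),\qquad f_k>0.
\end{equation}
\item The \emph{observed law} is the law of $R$ together with the recorded variables. Two models on the same state spaces are \emph{equivalent} if their observed laws agree. Their target laws then have the same support.
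\item An estimand is \emph{identified} if, for all finite state spaces, it takes the same value in any two equivalent models in which it is defined.
\end{itemize}

We study two settings.
\begin{enumerate}[label=(A\arabic*)]
\item\label{seq} \emph{Sequential indicators.} The mechanism is \eqref{mech} with $Q_k=\{1,\dots,k-1\}$. We put $D_k=P_k$.
\item\label{cc} \emph{Indicators with a common cause.} The sets $Q_k$ are arbitrary, and the mechanism is a finite mixture of mechanisms \eqref{mech} with weights independent of $x$. We let $D_k$ be the union of $P_j$ over $j=k$ and all $j$ such that $R_j$ is an ancestor of $R_k$.
\end{enumerate}
The \emph{dependence graph} $\DD$ has vertex set $V$ and an arc $v\to k$ whenever $v\in D_k$. Loops count as cycles. For $N\subset V$ we write $D_N=\bigcup_{k\in N\cap M}D_k$.

\begin{definition}[Bias Sets]
Let $A\subset V$. Under \ref{seq}, let $\Lambda_k$ be the set of vertices that lie on, or are reachable from, a cycle of the subgraph of $\DD$ induced by $\{k,\dots,K\}$, with reachability taken in that subgraph. Put
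\[\HH(A)=\{P_k:\ k\in\Lambda_k,\ \Lambda_k\cap A\neq\emptyset\}.\]
Under \ref{cc}, let $B(A)$ be the set of vertices that have arbitrarily long directed walks to $A$ in $\DD$. Put $\HH(A)=\{B(A)\}$ if $B(A)\ne\emptyset$, and $\HH(A)=\emptyset$ otherwise.
\end{definition}

Equivalently, $\Lambda_k$ is the largest subset of $\{k,\dots,K\}$ in which every member has an in-neighbour in the subset. Thus $\Lambda_1\supset\dots\supset\Lambda_{K+1}=\emptyset$, and $k\in\Lambda_k$ if and only if $P_k\cap\Lambda_k\neq\emptyset$. All bias sets are nonempty and can be computed in polynomial time.

\begin{definition}[Graphical Relative Ignorability]
Let $A_1,\dots,A_l\subset A$. The missingness is \emph{ignorable on $A$ relative to $A_1,\dots,A_l$} if every $H\in\HH(A)$ is contained in some $A_i$.
\end{definition}

{\bf Example:} Under \ref{seq}, let $V=M=\{1,2,3\}$, $P_1=\{2\}$, $P_2=\{3\}$ and $P_3=\{1\}$. There is no self-censoring and no criss-cross, but $\DD$ is a cycle. We have $\Lambda_1=V$ and $\Lambda_2=\emptyset$, so $\HH(V)=\{\{2\}\}$. We will see that $p(x_1,x_3\mid x_2)$ is identified and $p(x_2)$ is not.

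\medskip
We now list the estimands. Let $Y,T,C\subset V$ be disjoint, with $Y$ and $T$ nonempty, and write $y,t,c$ for values of $X_Y,X_T,X_C$.
\begin{itemize}
\item The \emph{conditional law} is $p(y\mid c)$. It is a margin when $C=\emptyset$.
\item The \emph{odds ratio} is $p(t,y,c)\,p(t',y',c)/[p(t,y',c)\,p(t',y,c)]$, wherever the four probabilities are positive.
\item The \emph{treatment ranking} consists of the signs of $\EE[u(X_Y)\mid t,c]-\EE[u(X_Y)\mid t',c]$ for all reward functions $u$.
\item Let $C_0,T_1,C_1,\dots,T_m,C_m$ be disjoint sets, all nonempty except possibly $C_0$. Let $F_i$ be the union of the sets preceding $C_i$ in this list. The \emph{$g$-formula} \cite{robins86} is
\[\sum_{c_0,\dots,c_{m-1}}\ \prod_{i=0}^m p(c_i\mid x_{F_i}),\]
regarded as a function of the treatments $t_1,\dots,t_m$ and the outcome $c_m$.
\end{itemize}

\section{Main Results}

\subsection{The Bias That Remains After Weighting}

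Put $q_m(x)=\PP(X=x,\ R_1=\dots=R_{m-1}=1)$, so that $q_1=p$.

\begin{lemma}\label{weight}
Under \ref{seq}, the margin of $q_m$ on $V\setminus\Lambda_m$ is identified for $1\le m\le K+1$.
\end{lemma}

\begin{proof}
The set $\{m,\dots,K\}\setminus\Lambda_m$ contains no cycle and receives no arc from $\Lambda_m$. We can therefore list it as $j_1,\dots,j_n$ so that
\[P_{j_i}\subset O\cup\{1,\dots,m-1\}\cup\{j_1,\dots,j_{i-1}\}.\]
Let $\mu_0$ be the restriction of the law of $(X,R)$ to $R_1=\dots=R_{m-1}=1$, and put
\[\mu_i(x,r)=\mu_{i-1}(x,r)\,\frac{r_{j_i}}{f_{j_i}(1\mid x,r)}.\]
This replaces the factor $f_{j_i}$ in \eqref{mech} by a point mass at $1$ and leaves the other factors unchanged.

The observed margin of $\mu_0$ is identified. Suppose that the observed margin of $\mu_{i-1}$ is identified. Under $\mu_{i-1}$, all parents of $R_{j_i}$ are recorded, and the conditional law of $R_{j_i}$ given its parents is $f_{j_i}$. Hence $f_{j_i}$ is identified on the support of $\mu_{i-1}$, and so is the observed margin of $\mu_i$. Finally, the $X$-margin of $\mu_n$ is $q_m$, and all variables in $V\setminus\Lambda_m$ are recorded under $\mu_n$.
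\end{proof}

\begin{lemma}\label{upper}
Assume \ref{seq} or \ref{cc}, and suppose that every $H\in\HH(A)$ is contained in $A$. Then the target laws of any two equivalent models satisfy
\begin{equation}\label{factor}
p'(x_A)=p(x_A)\prod_{H\in\HH(A)}g_H(x_H)
\end{equation}
for some positive functions $g_H$.
\end{lemma}

\begin{proof}
Assume \ref{seq}. Let $m$ be the largest index with $\Lambda_m\cap A\ne\emptyset$, or $m=0$ if there is none. Put $N=V\setminus\Lambda_{m+1}$, so that $A\subset N$. Write $\pi_k(x_{P_k})=f_k(1\mid x_{P_k},\one)$, and consider $k\le m$.

If $k\in\Lambda_k$, then $P_k\in\HH(A)$, so $P_k\subset A$. If $k\notin\Lambda_k$, then $P_k$ avoids $\Lambda_k$, and hence also $\Lambda_{k+1}$ and $\Lambda_{m+1}$. In this case $P_k\subset N$, and Lemma \ref{weight} identifies $\pi_k=q_{k+1}(x_{P_k})/q_k(x_{P_k})$ on the support. The same lemma identifies
\[q_{m+1}(x_N)=p(x_N)\prod_{k\le m}\pi_k(x_{P_k}).\]
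We equate this expression in the two models, cancel the identified factors, and sum over $x_{N\setminus A}$ to obtain \eqref{factor}.

Assume \ref{cc}, and write $\rho_N=p'(x_N)/p(x_N)$ on the support. Suppose $D_N\subset N$. The probability, given $X$, that all of $N$ is recorded is a positive function $w(x_{D_N})$. Since $p(x_N)w(x_{D_N})$ is identified, $\rho_N$ is a function of $x_{D_N}$. Summing over the other coordinates gives $\rho_N=\rho_{D_N}$.

Let $N_0$ consist of $A$ and its ancestors in $\DD$, and put $N_{i+1}=D_{N_i}$. These sets decrease to $B(A)$. Thus $\rho_{N_0}=\rho_{B(A)}$, where $\rho_\emptyset=1$, and \eqref{factor} follows.
\end{proof}

\subsection{The Remaining Bias Cannot Be Removed}

A \emph{sign} is a variable with values $\pm1$. A \emph{noisy copy} of a sign is its product with a fresh independent sign of mean $1/2$. We first show that a common cause leaves the response probabilities locally free.

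\begin{lemma}\label{realize}
Assume \ref{cc}. For $S\subset M$, let $\xi_S$ be a function of $x_{D_S}$, with $\xi_\emptyset=0$. For all small $\varepsilon>0$ there is a mechanism with
\[\PP(R_S=\one\mid x)=2^{-|S|}(1+\varepsilon\xi_S)\qquad\text{for all }S\subset M.\]
\end{lemma}

\begin{proof}
Put $\sigma_k=2r_k-1$ and $\sigma_S=\prod_{k\in S}\sigma_k$. By inclusion--exclusion, the required mechanism is
\begin{equation}\label{fourier}
2^{-K}\Big(1+\varepsilon\sum_{S\neq\emptyset}\sigma_S\,c_S\Big),\qquad c_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\xi_{S'}.
\end{equation}
Fix $S\ne\emptyset$, and let $J$ index the indicators in $S$ and their indicator ancestors. Then $c_S$ depends only on the variables in $D_S=\bigcup_{j\in J}P_j$. It is therefore a linear combination of products $\prod_{j\in J}e_j(x_{P_j})$ of $\pm1$-valued functions. By changing signs we may take the coefficients nonnegative.

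Consider one such product. Let each $i\in J\setminus S$ choose one of its indicator children in $J$. Draw signs $(u_j)_{j\in J}$ uniformly subject to $\prod_j u_j=1$. For $j\in J$, let $\sigma_j$ be a noisy copy of
\[u_j\,e_j(x_{P_j})\prod_{i\text{ chose }j}\sigma_i,\]
and let the other indicators be fair coins. This mechanism satisfies \ref{cc}. Given $x$ and the noises, the map from $(u_j)$ to $(\sigma_j)_{j\in J}$ is triangular and injective, and the constraint on $(u_j)$ fixes only $\sigma_S$. The mechanism is therefore
\[2^{-K}\Big(1+2^{-|J|}\sigma_S\prod_{j\in J}e_j\Big).\]
We mix these mechanisms with weights proportional to $\varepsilon$, and give the remaining weight to fair coins. This produces \eqref{fourier}.
\end{proof}

We now construct two target laws. Fix $A\subset V$, $H\in\HH(A)$ and $b_1,\dots,b_n\in H$, where $n\in\{1,2\}$. Let $s_i,\chi_i$ $(i\le n)$ be independent fair signs. Each $X_v$ is a vector of signs, which we say it \emph{stores}.
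\begin{itemize}
\item $X_{b_i}$ stores $\chi_i$, and every $X_v$ stores its own noisy copy of $\chi_i$.
\item Under \ref{seq}, write $H=P_k$ with $k$ as in Definition 1, and put $L_i=\Lambda_k$. Every $X_v$ with $v\in L_i$ stores $s_i$.
\item Under \ref{cc}, choose a vertex $a_i$ on a cycle such that $a_i$ is reachable from $b_i$ and $A$ is reachable from $a_i$. Let $L_i$ be the set of vertices reachable from $a_i$. Then $X_{a_i}$ stores $s_i$, and every $X_v$ with $v\in L_i$ stores its own noisy copy of $s_i$.
\item The variables may store \emph{extra} signs. Their joint conditional law given all the signs above must be positive and depend only on $(s_i,\chi_i)_{i\le n}$. For each $i$, the conditional law of the extra signs stored outside $L_i$ must not depend on $s_i$.
\end{itemize}
In both settings $L_i\subset M$ and $L_i\cap A\neq\emptyset$. Let $p$ be the law of $X$, and put
\begin{equation}\label{tilt}
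s=\prod_i s_i,\qquad \chi=\prod_i\chi_i,\qquad \delta=s(2+\chi),\qquad p'=p\,(1+\varepsilon\delta).
\end{equation}
Expectations without a prime refer to $p$. Since $\EE\delta=0$, the function $p'$ is a law for small $\varepsilon$. Under \ref{cc}, both laws are strictly positive. By construction,
\begin{equation}\label{secret}
s_i\text{ is independent of }\big(X_{V\setminus L_i},\,(\chi_j)_j,\,(s_j)_{j\ne i}\big)\text{ under }p.
\end{equation}

\begin{lemma}\label{lower}
For some $\varepsilon>0$ that does not depend on the extra signs, $p$ and $p'$ are the target laws of equivalent models.
\end{lemma}

\begin{proof}
Assume \ref{seq}, and put $L=\Lambda_k$. Every indicator in $L$ has a data parent in $L$, so it may depend on $s$. The first of them, $R_k$, may also depend on $\chi$. Let the indicators outside $L$ be fair coins in both models.

Give $R_k$ the response probability $\pi=(2-\chi)/4$ in the first model and $\pi/(1+\varepsilon\delta)$ in the second. The two laws of $(X,R_k)$ agree on $R_k=1$. On $R_k=0$ their ratio is
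\[\frac{1+\varepsilon\delta-\pi}{1-\pi}=1+4\varepsilon s.\]
Now take the other $j\in L$ in increasing order. In the first model $R_j$ is a fair coin. It is also fair in the second model if an earlier member of $L$ was recorded. Otherwise the current ratio has the form $1+cs$, and we give $R_j$ the response probability $1/[2(1+cs)]$. The laws then agree on $R_j=1$ and have ratio $1+2cs$ on $R_j=0$. All these probabilities lie in $(0,1)$ for small $\varepsilon$.

Thus the two laws of $(X,R)$ agree unless $R_L=0$. On $R_L=0$ their difference is $p(x)\,s$ times a function of $\chi$. By \eqref{secret}, it vanishes on summing over $x_L$. The models are equivalent.

Assume \ref{cc}. We claim that for each $S\subset M$ there is a function $\xi_S$ of $x_{D_S}$ with
\begin{equation}\label{match}
\EE[\xi_S\mid X_{S\cup O}]=\EE[\delta\mid X_{S\cup O}].
\end{equation}
If $S$ misses some $L_i$, we take $\xi_S=0$ and use \eqref{secret}. Otherwise each $a_i$ and each $b_i$ has a walk $v_0,\dots,v_l$ to $S$ through $a_i$ with $l\ge1$. Let $t\geq1$ be the least index such that $v_t,\dots,v_l\in S$. Then $v_{t-1}\in D_S$, and either $t=1$ or $v_{t-1}\in M\setminus S$.

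Apply this to the walk from $a_i$, which stays in $L_i$. Either a variable in $D_S$ stores $s_i$, or a variable in $D_S\setminus(S\cup O)$ stores a noisy copy of $s_i$. Let $\hat s_i$ be $s_i$ in the first case and twice that copy in the second. Define $\hat\chi_i$ in the same way from the walk starting at $b_i$. The noises used here are independent of each other and of $(X_{S\cup O},(s_i,\chi_i)_i)$. Hence \eqref{match} holds with
\[\xi_S=\Big(\prod_i\hat s_i\Big)\Big(2+\prod_i\hat\chi_i\Big).\]

Combine $p$ with the mechanism of Lemma \ref{realize}, and $p'$ with fair coins. By \eqref{match}, the probabilities $\PP(R_S=\one,\,x_{S\cup O})$ agree for all $S$. They determine the observed law by inclusion--exclusion. In neither setting do the mechanisms involve the extra signs.
\end{proof}

\subsection{Identification Under Relative Ignorability}

\begin{theorem}[Completeness]\label{main}
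Assume \ref{seq} or \ref{cc}.
\begin{enumerate}[label=(\alph*)]
\item The law $p(y\mid c)$ is identified if and only if the missingness is ignorable on $Y\cup C$ relative to $C$.
\item The odds ratio is identified if and only if the missingness is ignorable on $T\cup Y\cup C$ relative to the two sets $T\cup C$ and $Y\cup C$.
\item The treatment ranking is identified if and only if $p(y\mid t,c)$ is identified.
\item Under \ref{cc}, the $g$-formula is identified if and only if $B(F_i\cup C_i)\subset F_i$ for $i=0,\dots,m$.
\end{enumerate}
Under \ref{cc}, all four statements remain true if only strictly positive target laws are allowed.
\end{theorem}

\begin{proof}
In (a) and (b), the stated condition makes every factor in \eqref{factor} cancel from the estimand. Sufficiency in (c) is immediate, and in (d) it follows from (a).

For necessity we use Lemma \ref{lower}. In (a)--(c), let $A$ be the set of variables appearing in the estimand. The extra signs in these three parts do not depend on the $s_i$, so
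\[\rho(x_A):=\frac{p'(x_A)}{p(x_A)}=1+\varepsilon\,\EE[s\mid x_A]\,\big(2+\EE[\chi\mid x_A]\big).\]
We set all copies of the $s_i$ stored in $A$, exact or noisy, equal to $1$. Since each $L_i$ meets $A$, this makes $\EE[s\mid x_A]$ a positive constant.

(a) Take $n=1$ and $b_1\in H\setminus C$, with no extra signs. If $b_1\in Y$, then $\rho$ is strictly increasing in the sign $\chi$ stored in $Y$. Otherwise $b_1\notin A$, and $\rho$ is strictly increasing in each noisy copy of $\chi$ stored in $Y$. So $\rho$ is not a function of $c$, and the conditional laws differ.

(b) Let $H$ be contained in neither $T\cup C$ nor $Y\cup C$. If $H\not\subset A$, take $n=1$ and $b_1\in H\setminus A$. Let a member of $T$ store an extra fair sign $e$. Let a member of $Y$ store $e'$, the product of $e$ and a further noisy copy of $\chi$. If instead $H\subset A$, take $n=2$, $b_1\in H\cap T$ and $b_2\in H\cap Y$, and put $e=\chi_1$, $e'=\chi_2$.

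In both cases we vary $e,e'$ and fix all other signs. The four cells have positive probability, and $\rho$ takes two values $\rho_+>\rho_-$ according to the sign of $ee'$. The odds ratios differ by the factor $(\rho_+/\rho_-)^2$.

(c) By (a), we may take $n=1$ and $b_1\in H\setminus(T\cup C)$. Let a member of $T$ store an extra fair sign $e$. Let a member of $Y$ store a sign $e'$ with conditional mean $e(\chi-\beta)/4$, where $\beta\in[-1,1]$. Let $I$ indicate that all copies of $s$ stored in $Y$ equal $1$, and use the reward $u=e'I$. Choose $t,t'$ that differ only in having $e=1$ and $e=-1$. Then
\[\EE[u\mid t,c]-\EE[u\mid t',c]=\tfrac12\,p(I=1\mid t,c)\,(\mu-\beta),\qquad \mu=\EE[\chi\mid t,c,I=1].\]
The same identity holds under $p'$, with a corresponding value $\mu'$. Given $(t,c,I=1)$, the sign $\chi$ is nondegenerate, and $p'$ reweights it by a strictly increasing function. Thus $\mu<\mu'$. Neither number depends on $\beta$, so choosing $\beta\in(\mu,\mu')$ strictly reverses the ranking.

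(d) Let $i$ be the first index at which the condition fails. Take $A=F_i\cup C_i$, $n=1$ and $b_1\in B(A)\setminus F_i$. If $i>0$, then $L_1$ misses $F_{i-1}\cup C_{i-1}$, since otherwise $b_1\in B(F_{i-1}\cup C_{i-1})\subset F_{i-1}$. We distinguish two cases, with $T_0=\emptyset$.

If $L_1$ meets $T_i$, fix a treatment value $t_i$ whose copies of $s$ all equal $1$. Let some $v\in C_i$ store an extra noisy copy $\varphi$ of $\chi$. Then
\[\operatorname{Cov}(\varphi,\delta\mid x_{F_i})=\tfrac12\,\EE[s\mid x_{F_i}]\operatorname{Var}(\chi\mid x_{F_i})>0.\]
Otherwise there is $v\in L_1\cap C_i$, and we let it store an extra noisy copy $\varphi$ of $s$. Then
\[\operatorname{Cov}(\varphi,\delta\mid x_{F_i})=\tfrac12\big(2+\EE[\chi\mid x_{F_i}]\big)>0.\]
In both cases $\EE'[\varphi\mid x_{F_i}]>\EE[\varphi\mid x_{F_i}]$ for every covariate history. The factors of the $g$-formula before the $i$th agree in the two models by (a). Hence the mean of $\varphi$ under the product of the factors is strictly larger for $p'$. If $i=m$, this finishes the proof.

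If $i<m$, let $v$ also store a fair sign $z$, and let a member of $T_m$ store a noisy copy $e$ of $z$. Let a member of $C_m$ store a sign $e'$ with conditional mean $\varphi\,(ez-\frac12)/2$. Since $\EE[z\mid e]=e/2$, the pair $(e,e')$ is uniform given $(s,\chi)$. These extra signs are therefore admissible. In the $g$-formula, however, $e$ is fixed, while $z$ is fair and independent of $\varphi$. The mean of $e'$ is then $-1/4$ times the mean of $\varphi$, and it differs between the two models.
\end{proof}

The theorem also covers an analyst who does not know the edges between the indicators.

\begin{corollary}
Fix the sets $P_k$, and let $\Lambda$ be the set of vertices on or reachable from a cycle of the graph with arcs $v\to k$ for $v\in P_k$. Consider an estimand from (a)--(c) involving the variables $A$. It is identified under \eqref{mech} for every acyclic graph on the indicators if and only if either $A\cap\Lambda=\emptyset$, or every $P_k$ with $k\in\Lambda$ satisfies the inclusion required of the bias sets.
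\end{corollary}

\begin{proof}
Each such model is a submodel of \ref{seq} for some ordering of $M$. For every ordering we have $\Lambda_k\subset\Lambda$, with equality when $k$ comes first. Apply Theorem \ref{main} to all orderings.
\end{proof}

For the whole target law, zeros in $p$ are not needed in either setting.

\begin{theorem}[Target Law]\label{target}
Under \ref{seq} or \ref{cc}, the target law is identified if and only if $\DD$ is acyclic. This remains true if only strictly positive target laws are allowed.
\end{theorem}

\begin{proof}
We have $\HH(V)=\emptyset$ exactly when $\DD$ is acyclic. By Theorem \ref{main}(a), it remains to construct positive laws under \ref{seq} from a cycle $v_0\to v_1\to\dots\to v_n\to v_0$. We label the cycle so that $v_0$ is its least index. Variables off the cycle are independent of it and have fair indicators.

Write $Z_u=(X_{v_u},\dots,X_{v_n})$, with $Z_{n+1}$ empty. Let $X_{v_n}=s$ be a fair sign. For $u=n,\dots,1$, let $X_{v_{u-1}}$ equal $Z_u$ with probability $1-\eta$, and be uniform on the other values of $Z_u$ otherwise. This defines a positive law $p$. Put $p'=p\,(1+s/4)$.

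Give $R_{v_0}$ the response probabilities $(1+s/4)/2$ and $1/2$ in the two models. We define the other indicators on the cycle in increasing order of index, separately for each history of the earlier ones. For such a history, let $c$ be the least $u$ for which $v_u$ has already been recorded, with $c=n+1$ if there is none. We maintain two properties of the two laws of $X$ restricted to the history:
\begin{enumerate}[label=(\roman*)]
\item their margins on $Z_c$ agree;
\item their densities with respect to $p$ lie in an interval $[\alpha,\beta]\subset(0,\infty)$ independent of $\eta$.
\end{enumerate}
Both properties hold after $R_{v_0}$. Let $R_{v_u}$ be the next indicator. If $u>c$, we use a fair coin in both models.

If $u<c$, let $d$ be either of the two densities, and define the square matrix
\[G(z,w)=\EE\big[d\,\one\{X_{v_{u-1}}=w\}\mid Z_u=z\big].\]
Its diagonal entries lie in $[\alpha(1-\eta),\beta]$, and the other entries in each row sum to at most $\beta\eta$. For small $\eta$, the equation $G\pi=(\alpha/2)\one$ therefore has a solution with entries in $[\alpha/(4\beta),3/4]$. We use $\pi(X_{v_{u-1}})$ as the response probability in that model.

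On $R_{v_u}=1$, both margins on $Z_u$ equal $\alpha p(z)/2$. On $R_{v_u}=0$, the margins on $Z_c$ agree by subtraction. Property (ii) persists with new constants. There are finitely many histories, so one $\eta>0$ serves for all of them. At the end, every recorded variable on the cycle belongs to $Z_c$, so (i) shows that the models are equivalent.
\end{proof}

The construction needs only that the indicators on the cycle be pairwise adjacent. It thus gives an obstruction in any missing data graph with unrestricted target law. Self-censoring and the criss-cross are its cases $n=0$ and $n=1$.

Theorem \ref{target} also holds under \ref{seq} if indicators may additionally depend on the recorded values of earlier variables, as in the permutation model \cite{robins97}. These additional parents are observed, so the proof of Lemma \ref{weight} is unchanged, and the counterexample can ignore them.

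\subsection{General Indicator Graphs}

When edges between indicators are absent, a bias can cancel between two missingness patterns. Whether enough such cancellations exist is hard to decide.

\begin{theorem}[Hardness]\label{hard}
For mechanisms \eqref{mech} with arbitrary sets $P_k,Q_k$ and an unrestricted target law, deciding whether the target law is identified is coNP-hard.
\end{theorem}

\begin{proof}
Let $\psi$ be a CNF formula with $m\ge1$ nonempty clauses. We introduce incomplete variables $X_0$ and $X_\ell$, one for each positive or negative literal $\ell$. In this proof, $R$ denotes the vector of their indicators. We add $m+1$ further incomplete variables with indicators $G_0,\dots,G_m$, and call the last of these variables $W$. The parents are as follows.
\begin{itemize}
\item $R_0$ has the parent $W$.
\item $R_\ell$ has the parents $W$, $R_0$, and the indicators of both literals of every earlier propositional variable.
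\item $G_0$ has the parents $X_0$ and $R$.
\item For $t\ge1$, $G_t$ has the parents $G_{t-1}$ and $X_\ell$ for $\ell$ in clause $t$.
\end{itemize}
We show that the target law is identified if and only if $\psi$ is unsatisfiable.

Suppose that $\psi$ is unsatisfiable. For $t\ge1$, the response probability $g_t(x,G_{t-1})$ of $G_t$ is identified on the support by conditioning on $R=\one$, since $R$ contains no descendant of $G_t$. Call $r$ \emph{consistent} if no two complementary literals are both missing. For consistent $r$, some clause $t$ has all its literals recorded, since otherwise the missing literals would satisfy $\psi$. Then
\[\Phi_t(w,r)=\EE\Big[\frac{\one\{W=w,R=r\}\,G_t\cdots G_m}{g_t(X,G_{t-1})}\Big]\]
is identified. As $R$ is independent of $X$ given $W$,
\[\Phi_t(w,r)=\PP(w,r)\ \EE\Big[\prod_{u>t}g_u(X,1)\ \Big|\ W=w\Big].\]
The last factor affects the patterns $r$ and $\one$ equally, and $\Phi_m(w,\one)=\PP(w,\one)$. Hence
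\[\PP(w,r)=\Phi_m(w,\one)\,\Phi_t(w,r)/\Phi_t(w,\one)\]
is identified for every consistent $r$.

Next consider a consistent initial segment of $r$ that ends just before a pair of complementary literals. Let $a_{ij}$ be the probability of $W=w$, this segment, and the values $i,j$ for the pair. The two indicators of the pair are conditionally independent, so $a_{00}=a_{01}a_{10}/a_{11}$. Backward induction identifies the joint probability of $W=w$ and each consistent segment, and hence $p(w)$. Finally, the probability of the complete case $x$ is $\PP(w,\one)\,p(x\mid w)$ times the response probabilities of $G_0,\dots,G_m$ at $R=\one$. These are identified, and therefore so is $p$.

Suppose that $\psi$ has a satisfying assignment. Let $Z$ consist of $0$ and the true literals, and let $\iota(r)$ indicate that $r_Z=0$. Let $W=w$ and $X_0=h$ be signs. For each clause $t$, let the variable of one of its true literals store a sign $z_t$. Variables that store nothing are constant. With $\gamma_t=2G_t-1$ and $\kappa=2^{-m-2}$, define two joint laws proportional to
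\[\Big(1+\tfrac12hw\prod_t z_t\Big)\big(1\mp\kappa w\,\iota(r)\big)\big(1\pm\tfrac12\gamma_0h\,\iota(r)\big)\prod_{t=1}^m\big(1+\tfrac12\gamma_{t-1}\gamma_tz_t\big).\]
The indicators in $Z$ are pairwise adjacent and have $W$ as a parent, so both laws factorize as required. Their normalizing constants agree. Their margins on $W$ are proportional to $1\mp\kappa2^{-|Z|}w$, so the target laws differ.

Where $\iota(r)=0$, the two laws coincide. Where $\iota(r)=1$, the signs $h,z_1,\dots,z_m$ are missing. Summing over them leaves a constant multiple of
\[(1\mp\kappa w)(1\pm\kappa w\gamma_m).\]
For $\gamma_m=1$ this equals $1-\kappa^2$. For $\gamma_m=-1$ the sign $w$ is missing, and the sum over $w$ is $2(1+\kappa^2)$. The models are equivalent.
\end{proof}

\subsection{Examples of the Criterion}

\paragraph{Example 1: Choosing a Treatment.}
A treatment $T$ is always recorded. Whether a biomarker $C$ is recorded depends on $T$, and whether a binary outcome $Y$ is recorded depends on $Y$ and $C$. The dependence graph is $T\to C\to Y$ with a loop at $Y$.

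Under \ref{seq}, in either order, the only bias set is $\{Y,C\}$. The law $p(y\mid t,c)$ is not identified, but the odds ratio is. For a binary outcome, the odds ratio determines the better treatment at each biomarker level. By Theorem \ref{main}(c), this conclusion does not extend to general outcomes and rewards.

Under \ref{cc}, the bias set is $\{T,C,Y\}$, and the odds ratio is no longer identified. It therefore matters how the association between the two indicators arises.

\paragraph{Example 2: Ordering a Questionnaire.}
A survey records $Y$ and asks two sensitive questions $C$ and $Z$. Refusal of either question may depend on its own answer and on an earlier refusal. We wish to learn $p(y\mid c)$.

If $C$ is asked first, then $\HH(\{Y,C\})=\{\{C\}\}$, and $p(y\mid c)$ is identified. If $Z$ is asked first, then $\{Z\}$ is also a bias set, and $p(y\mid c)$ is not identified. An earlier question can thus destroy identification even though it does not enter the analysis.

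\section{Discussion}

A sound identification procedure that fails on a graph leaves open whether a better procedure would succeed. Under \ref{seq} and \ref{cc}, Theorem \ref{main} removes this uncertainty: each failure of the criterion comes with two equivalent models that disagree on the estimand. For the target law under \ref{seq}, Theorem \ref{target} shows that sequential fixing is already complete. The more elaborate schedules of \cite{bnsr,gn} can identify further unrestricted target laws only when some edges between indicators are absent.

The results also delimit the idea of \cite{bpt} that a decision can be recovered when the underlying values cannot. On graphical assumptions alone, this does occur for binary outcomes, through the odds ratio. For general outcomes and rewards, Theorem \ref{main}(c) shows that ranking treatments requires as much as recovering the outcome law.

Several questions remain. We have not used independence assumptions on the data themselves, and such assumptions can identify more. Our counterexamples choose their own state spaces, so more may also be identified when cardinalities are fixed. Under \ref{seq}, the counterexamples for estimands other than the target law have zeros in $p$. This is allowed by the models of \cite{nbsr,gn}, but we do not determine the criterion for strictly positive $p$, or for the $g$-formula, in that setting.

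\section{Conclusion}

When missingness indicators are sequentially dependent or share an unmeasured cause, conditional laws and odds ratios are identified exactly when the residual bias cancels from them. The condition can be checked by reachability in a single directed graph, and for the target law it reduces to acyclicity. For general indicator graphs the problem is coNP-hard.

\end{document}
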